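\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Emin}{E_{\min}}
\newcommand{\Emax}{E_{\max}}

\begin{document}
\title{Energy Storage in Home Energy Management Systems: A Short Proof of
Non-Simultaneous Charging and Discharging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Garifi, Baker, Christensen, and
Touri on the linear energy storage system (ESS) model in a home energy
management system (HEMS). The theorem says that if battery use carries any
positive penalty, then no optimal schedule charges and discharges in the same
period, even when the home cannot export power. The original proof combines
optimality conditions with several cases of primal perturbation. We replace all
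of this by one rule: discharge only the net amount, and charge just enough to
keep up with the original state of charge. Applied to any feasible schedule,
the rule removes all simultaneous operation and saves at least the penalty paid
for it. The companion result for net metering, which has a known one-period
proof, is included. Two examples illustrate the rule and the role of the
penalty.
\end{abstract}

\begin{IEEEkeywords}
energy storage systems, complementarity constraints, exact relaxation, home
energy management systems
\end{IEEEkeywords}

\section*{Nomenclature}
\noindent
\begin{tabular}{ll}
$\alpha,\ \beta$ & Penalties on charging and discharging\\
$\eta_c,\ \eta_d$ & Charging and discharging coefficients\\
$a,\ b$ & $\eta_c\Delta t$ and $\eta_d\Delta t$, for period length $\Delta t$\\
$c_t$ & Electricity price in period $t$\\
$E_t$ & State of charge (SOC) entering period $t$\\
$g_t$ & Grid import\\
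$L_t$ & Household load\\
$S_t,\ w_t$ & Solar power available and used\\
$u_t,\ v_t$ & Charging and discharging power\\
$U,\ V$ & Limits on $u_t$ and $v_t$
\end{tabular}

\section{Introduction}
\IEEEPARstart{A}{home} with solar panels and a battery can be scheduled by a
linear program, provided that charging and discharging are treated as
independent variables. The program may then ask the battery to do both at once,
which is physically impossible. A common remedy is to penalize battery use
\cite{zarrilli}. Garifi, Baker, Christensen, and Touri \cite{garifi} proved
that in their HEMS model every positive penalty works. Their main result,
\cite[Prop.~1]{garifi}, concerns a home that cannot export power. Their second,
\cite[Prop.~2]{garifi}, shows that under net metering positive prices suffice
without a penalty.

The proof of the main result in \cite{garifi} sets up the Karush--Kuhn--Tucker
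(KKT) conditions, with ten families of multipliers. These settle the cases in
which grid or solar power is in use during the offending period. For the
remaining case, the proof selects an optimum of least total charging and its
last simultaneous period, and builds one of two perturbations according to
whether the battery ever charges again. We know of no simpler earlier proof of
this result. Later work treats DC optimal power flow \cite{garifi2}, households
that can export at a positive price \cite{joshi}, and storage that trades
freely at given prices \cite{prat,liu}. In the last two settings surplus power
can always be sent to the grid, so the difficulty of the main result does not
arise. Here we prove that result with a single explicit construction and no
optimization theory.

Section~\ref{sec:models} recalls the ESS models and the earlier ideas that we
use. Section~\ref{sec:form} states the problem, and Section~\ref{sec:proofs}
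contains the proofs. Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:concl} concludes.

\section{ESS Models and Known Repairs}\label{sec:models}
A lossy battery is usually modeled by $E_{t+1}=E_t+au_t-bv_t$ with $0<a<b$,
together with the non-convex constraint $u_tv_t=0$. The linear model drops this
constraint. There are two standard ways to repair a period in which it fails.

The first lowers $u_t$ and $v_t$ so that the SOC is unchanged; see
\cite[Lemma~1]{liu} for a recent account. This releases power, and a home that
cannot export may have nowhere to send it. The second, \emph{netting},
subtracts $\min(u_t,v_t)$ from both variables. This preserves the power balance
but raises the SOC, so the battery may overflow later \cite{nazir}.

Our rule nets the discharge and recomputes the charge. The idea that energy
saved by netting can be offset by charging less later comes from the last
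subcase of the proof in \cite{garifi}. Comparisons of stored energy have also
been used to eliminate cross-charging between different stores \cite{zachary},
and adding the least input that keeps a process above a barrier is the
reflection familiar from queueing theory \cite{lindley}. The contributions of
this paper are the following:
\begin{itemize}
\item We take the original SOC trajectory as the barrier. Both SOC limits then
hold by construction, and one argument covers all periods at once. It needs no
multipliers, no extremal optimum, no choice of special periods, and no cases on
grid import or curtailment.
\item The same argument converts any optimum of the linear model into a
physically realizable optimum, even when there is no penalty.
\end{itemize}

\section{Problem Formulation}\label{sec:form}
A \emph{schedule} is a vector $x=(g_t,u_t,v_t,w_t)_{t=1}^N$. Given the initial
SOC $E_1$, the HEMS solves
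\begin{equation*}
(\mathcal P_1)\qquad \min_x\ f(x)=\sum_{t=1}^N(c_tg_t+\alpha u_t+\beta v_t)
\end{equation*}
subject to the following constraints for $t=1,\dots,N$:
\begin{subequations}
\begin{gather}
g_t\ge0,\label{eq:grid}\\
0\le u_t\le U,\quad 0\le v_t\le V,\quad 0\le w_t\le S_t,\label{eq:box}\\
E_{t+1}=E_t+au_t-bv_t,\label{eq:dyn}\\
\Emin\le E_{t+1}\le\Emax,\label{eq:soc}\\
g_t+w_t=L_t+u_t-v_t.\label{eq:bal}
\end{gather}
\end{subequations}
Under \emph{net metering}, \eqref{eq:grid} is dropped. This is problem (7) of
\cite{garifi}, where $g,u,v,w$ are written $P_{\rm grid}$, $P_{\rm ch}$,
$P_{\rm dis}$, $P_{\rm sol}-P_{\rm c}$. We call the right side of
\eqref{eq:bal} the \emph{demand}.

Throughout, we assume
\begin{equation*}
0<a<b,\quad \alpha,\beta,c_t,L_t,S_t\ge0,\quad \Emin\le E_1\le\Emax.
\end{equation*}
This covers the hypotheses $0<\eta_c<1<\eta_d$ and $c_t>0$ of the two
propositions in \cite{garifi}, and also the zero prices of
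\cite[Remark~1]{garifi}. The condition on $E_1$ is implicit in \cite{garifi},
where the schedule that leaves the battery idle is taken to be feasible.

\section{ESS Model Behavior}\label{sec:proofs}

\subsection{The Minimal Charging Rule}
Let $x$ be a feasible schedule and put $m_t=\min(u_t,v_t)$. Starting from
$\hat E_1=E_1$, operate the battery as follows for $t=1,\dots,N$. Discharge
$\hat v_t=v_t-m_t$, and charge the \emph{least} amount $\hat u_t\ge0$ for which
\begin{equation}\label{eq:rule}
\hat E_{t+1}:=\hat E_t+a\hat u_t-b\hat v_t\ \ge\ E_{t+1}.
\end{equation}

\subsection{Guarantees for the Linear ESS Model}

\begin{proposition}[No export]\label{prop:main}
If $\alpha+\beta>0$, then a feasible schedule of $(\mathcal P_1)$ with
$u_\tau>0$ and $v_\tau>0$ for some $\tau$ is not optimal.
\end{proposition}

\begin{proof}
We show that the rule yields a cheaper feasible schedule $\hat x$.

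\emph{State of charge.} By construction, $\hat E_t\ge E_t\ge\Emin$ for all $t$.
If $\hat u_t>0$, then $\hat E_{t+1}=E_{t+1}$ by minimality, and if
$\hat u_t=0$, then $\hat E_{t+1}\le\hat E_t$. So $\hat E$ never exceeds
$\Emax$.

\emph{Power limits.} Charging $u_t-m_t\ge0$ would already satisfy
\eqref{eq:rule}, because $\hat E_t\ge E_t$ and
\[
a(u_t-m_t)-b(v_t-m_t)\ \ge\ au_t-bv_t.
\]
Hence
\begin{equation}\label{eq:less}
0\le\hat u_t\le u_t-m_t,\qquad 0\le\hat v_t=v_t-m_t.
\end{equation}

\emph{Power balance.} By \eqref{eq:less}, the new demand
$L_t+\hat u_t-\hat v_t$ is at most the old demand $g_t+w_t$. It is also
nonnegative: if $m_t=v_t$, then $\hat v_t=0$, and if $m_t=u_t$, then
$\hat u_t=0$ and the demand is unchanged. We can therefore meet it by
multiplying $g_t$ and $w_t$ by a common factor in $[0,1]$. This defines
$\hat g_t$ and $\hat w_t$, and $\hat x$ is feasible.

\emph{Cost.} From $\hat g_t\le g_t$ and \eqref{eq:less},
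\begin{equation}\label{eq:save}
f(\hat x)\ \le\ f(x)-(\alpha+\beta)\sum_{t=1}^N m_t.
\end{equation}
Since $m_\tau>0$, this gives $f(\hat x)<f(x)$.
\end{proof}

Under net metering, the first repair of Section~\ref{sec:models} is always
available. The following argument is standard, and we include it for
completeness.

\begin{proposition}[Net metering]\label{prop:nm}
Under net metering, a feasible schedule with $u_\tau>0$ and $v_\tau>0$ is not
optimal if $c_\tau>0$ or $\alpha+\beta>0$.
\end{proposition}

\begin{proof}
Let $\delta=\min(au_\tau,bv_\tau)>0$. Lower $u_\tau$ by $\delta/a$, $v_\tau$ by
$\delta/b$, and $g_\tau$ by $\delta/a-\delta/b$. The SOC is unchanged,
\eqref{eq:box} and \eqref{eq:bal} still hold, and the cost falls by
\[
\delta\left(\frac{\alpha}{a}+\frac{\beta}{b}
+c_\tau\Big(\frac1a-\frac1b\Big)\right)>0.\qedhere
\]
\end{proof}

This proves Propositions~1 and~2 and Remark~1 of \cite{garifi}.

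\begin{remark}\label{rem:zero}
The proof of Proposition~\ref{prop:main} uses $\alpha+\beta>0$ only in its last
sentence, and \eqref{eq:less} gives $\hat u_t\hat v_t=0$ for all $t$. So even
when $\alpha=\beta=0$, the rule turns any optimum into a non-simultaneous one.
Under net metering, the same is achieved by applying the step of
Proposition~\ref{prop:nm} in each simultaneous period. Optima exist because the
feasible set is nonempty and compact. Thus adding the constraints $u_tv_t=0$
never changes the optimal value.
\end{remark}

Table~\ref{tab:sum} collects these conclusions.

\begin{table}[t]
\centering
\caption{Summary of Guarantees}\label{tab:sum}
\begin{tabular}{|c|c|c|c|}
\hline
Net metering & $\alpha+\beta$ & All $c_t$ & Non-simultaneous optima\\ \hline
No  & $>0$ & $\ge0$ & All\\
No  & $=0$ & $\ge0$ & At least one\\
Yes & $>0$ & $\ge0$ & All\\
Yes & $=0$ & $>0$   & All\\
Yes & $=0$ & $\ge0$ & At least one\\ \hline
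\end{tabular}
\end{table}

\section{Examples: ESS Operation}\label{sec:ex}
The proofs do not depend on this section. Both examples use $a=1/2$, $b=2$,
$U=V=8$, $\Emin=0$, and $E_1=\Emax=6$.

The first example shows the rule succeeding where both standard repairs fail.
Let $N=2$, $L=(1,1)$, and $S=(0,8)$, with export forbidden. The schedule
\[
u=(1,7),\quad v=(2,0),\quad g=(0,0),\quad w=(0,8)
\]
is feasible, with $E=(6,\,2.5,\,6)$. Repairing period~1 at fixed SOC gives
$g_1=-0.75$, which violates \eqref{eq:grid}. Netting gives $E_3=7.5$, which
violates \eqref{eq:soc}. The minimal charging rule gives
\[
\hat u=(0,4),\quad \hat v=(1,0),\quad \hat g=(0,0),\quad \hat w=(0,5),
\]
with $\hat E=(6,4,6)$. The cost falls from $8\alpha+2\beta$ to
$4\alpha+\beta$.

The second example shows that ``at least one'' in Table~\ref{tab:sum} cannot be
replaced by ``all.'' Let $N=1$, $L_1=0$, $S_1=3$, and $\alpha=\beta=0$. The
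simultaneous schedule $(g_1,u_1,v_1,w_1)=(0,4,1,3)$ is feasible and costs
nothing. It is therefore optimal when export is forbidden, and also under net
metering when $c_1=0$.

\section{Conclusion}\label{sec:concl}
The main guarantee of \cite{garifi} follows from one comparison. A battery that
discharges only the net amount, and charges only to keep up with the original
SOC, stays within its limits and is used less.

The rule may also be useful for the stochastic and electric vehicle models
proposed as future work in \cite{garifi}. Its action in period $t$ uses no
information from later periods. Moreover, since $\hat E_t\ge E_t$, it respects
any additional lower bound on the SOC, such as a charge required at departure.

\end{document}
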